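# A Short Convergence Proof for SK–NR via One Increment Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SK–NR algorithm of Chhaibi, Gratton and Vaiter solves Entropic Optimal Transport by following each Sinkhorn sweep with a Newton step on $\ell$ low frequency modes. Their main theorem states that it converges globally, with local rate $\rho_{\ell+1}^2$. We give a short, self-contained proof of this theorem from one formula for the increments of the semi-dual objective. The same formula yields an explicit condition under which the Newton step is accepted.

## 1. Introduction

Entropic optimal transport (EOT) has been a standard way of comparing probability measures numerically since the work of Cuturi (2013). Its usual solver, the Sinkhorn–Knopp (SK) algorithm, has local rate $\rho_1^2$, where $1=\rho_0>\rho_1\geq\rho_2\geq\dots$ are the singular values of the conditional expectation operator of the optimal coupling. For a small regularization $\varepsilon$, this rate can be very close to $1$.

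Chhaibi, Gratton and Vaiter (2025), hereafter CGV, add to each sweep a Newton–Raphson (NR) step in a subspace of dimension $\ell$, and keep it only if the objective improves. Their Theorem 4.2 says that the resulting algorithm always converges, and that
$$
\|f_{k+1}-f^*\|\leq\rho_{\ell+1}^2\|f_k-f^*\|+C\|f_k-f^*\|^2 \tag{1.1}
$$
when the subspace is spanned by the $\ell$ slowest modes. Our purpose is to prove this theorem with fewer tools and less computation.

**Related work.** The only earlier proof we know of is that of CGV. Its global part argues by contradiction, using strong concavity of both the dual and the semi-dual together with the contraction of SK in Hilbert's projective metric. Its local part uses the Perron–Frobenius theorem, a linearization lemma for the SK transforms, and a separate computation of the semi-dual Hessian. Acceptance of the NR step is asserted there by appeal to the basin of attraction of Newton's method. We keep their outline: the objective increases, and the linearized NR step is a projector.

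Most of our ingredients are known for plain SK. Altschuler et al. (2017, Lemma 2) express the gain of an SK update as a relative entropy. The local rate of SK goes back to Soules (1991) and Knight (2008). The reading of SK as a gradient method on the semi-dual is developed by Léger (2021) and Peyré (2025). Formulas (3.2) and (3.3) below appear in Chen and Xu (2026, Eqs. (2.16) and (2.24)), and the second is also in CGV. Chen and Xu prove global linear convergence of a safeguarded momentum method, through dual relative smoothness and a Polyak–Łojasiewicz inequality. Their argument can be adapted to the global part of the CGV theorem. Since no global rate is claimed there, we can use instead the more elementary spacer step argument (Zangwill, 1969; Luenberger and Ye, 2008).

On the Newton side, treating a few slow modes by Newton's method and the others by a fixed-point iteration is the idea of the recursive projection method (Shroff and Keller, 1993). Subspace corrections are classically analyzed as projections (Xu, 1992). Our acceptance criterion is an instance of the principle that objectives of exponential type stay comparable to their quadratic model on a region of fixed size (Bach, 2010; Cohen et al., 2017; Allen-Zhu et al., 2017). The proofs below invoke none of these results.

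**Contributions.**

1. **One formula.** The gradient, the Hessian, the spectral gap and the existence of the optimum all come from identity (3.1). The two-potential dual and Perron–Frobenius theory are not needed.
2. **Global convergence without contraction.** The inequality $\log x\leq x-1$ and compactness replace the Hilbert metric and both strong concavity estimates.
3. **One expansion for the local rate.** The SK and NR updates are both explicit in terms of the gradient, so expanding the gradient linearizes both.
4. **Acceptance of the Newton step.** We prove that every nonzero NR increment of oscillation at most $\varepsilon$ is accepted, at any point and for any subspace.

**Notations.** We write $\langle u,\alpha\rangle$ for the integral of $u$ against $\alpha$, and $\langle\cdot,\cdot\rangle_\alpha$, $\|\cdot\|_\alpha$ for the scalar product and norm of $L^2(\alpha)$. Gradients and Hessians refer to this scalar product. Functions modulo constants are identified with the space $L_0$ of functions of $\alpha$-mean zero, and $\|u\|:=\|u-\langle u,\alpha\rangle\|_\alpha$. Finally, $(f\oplus g)(x,y):=f(x)+g(y)$ and $\operatorname{osc}u:=\max u-\min u$.

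## 2. Preliminaries on the semi-dual problem

**Setting.** Let $\mathcal X,\mathcal Y$ be finite sets, with $|\mathcal X|=n$, carrying probability measures $\alpha,\beta$. Points of zero mass are discarded. Given a cost $\mathcal C:\mathcal X\times\mathcal Y\to\mathbb R$ and $\varepsilon>0$, EOT minimizes $\langle\mathcal C,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\|\alpha\otimes\beta)$ over the couplings $\pi$ of $\alpha$ and $\beta$. For potentials $f$ on $\mathcal X$ and $g$ on $\mathcal Y$, set
$$
f^{c}(y):=-\varepsilon\log\sum_x\alpha(x)e^{(f(x)-\mathcal C(x,y))/\varepsilon},\qquad
g^{c}(x):=-\varepsilon\log\sum_y\beta(y)e^{(g(y)-\mathcal C(x,y))/\varepsilon}.
$$

**Objective and SK sweep.** The semi-dual objective, written $Q^{\mathrm{semi}}_\varepsilon$ in CGV, and the SK sweep are the smooth maps
$$
Q(f):=\langle f,\alpha\rangle+\langle f^c,\beta\rangle,\qquad Sf:=(f^c)^c .
$$
Adding a constant to $f$ changes neither $Q(f)$ nor $Sf-f$. The EOT optimum consists of a maximizer $f^*$ of $Q$, the potential $g^*:=(f^*)^c$, and the coupling $\pi^*:=e^{(f^*\oplus g^*-\mathcal C)/\varepsilon}\,\alpha\otimes\beta$.

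**Normalization.** Dividing the cost, the potentials and $Q$ by $\varepsilon$ leaves the couplings unchanged and commutes with SK and Newton steps. From now on we therefore take $\varepsilon=1$.

## 3. Probabilistic insight into the objective

To a potential $f$, attach the measure
$$
\mathbb P_f:=e^{f\oplus f^c-\mathcal C}\,\alpha\otimes\beta .
$$
By definition of the two transforms, its marginal on $\mathcal Y$ is $\beta$ and its marginal on $\mathcal X$ is $e^{f-Sf}\alpha$. In particular it is a probability measure with full support. Let $(X,Y)$ have law $\mathbb P_f$, and write $\mathbb E_f$ for the expectation.

**Key identity.** An increment of $Q$ is a linear term minus an averaged conditional log-Laplace transform.

**Lemma 3.1 (Increment formula).** *For all functions $f,u$ on $\mathcal X$,*
$$
Q(f+u)-Q(f)=\langle u,\alpha\rangle-\mathbb E_f\log\mathbb E_f\big[e^{u(X)}\mid Y\big]. \tag{3.1}
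$$
*Consequently, with $A_f:=-\nabla^2Q(f)$,*
$$
\nabla Q(f)=1-e^{f-Sf}, \tag{3.2}
$$
$$
\langle A_fu,u\rangle_\alpha=\mathbb E_f\operatorname{Var}_f\big(u(X)\mid Y\big), \tag{3.3}
$$
*and the last quantity is positive unless $u$ is constant. On $L_0$, the superlevel sets of $Q$ are compact, and $Q$ has a unique critical point $f^*$, which is its maximizer.*

*Proof.* See Section A.1. ∎

**Spectrum at the optimum.** By (3.2) we have $Sf^*=f^*$, so $\pi^*=\mathbb P_{f^*}$ has marginals $\alpha$ and $\beta$. The operator $R:L^2(\beta)\to L^2(\alpha)$ given by $Rv:=\mathbb E_{f^*}[v(Y)\mid X]$ has adjoint $R^Tu=\mathbb E_{f^*}[u(X)\mid Y]$. At $f^*$, the right side of (3.3) equals $\|u\|_\alpha^2-\|R^Tu\|_\beta^2$. Hence
$$
A:=A_{f^*}=\mathrm{Id}-RR^T. \tag{3.4}
$$
Since $A$ kills constants and is positive definite on $L_0$, there is an orthonormal basis $u_0=\mathbf 1,u_1,\dots,u_{n-1}$ of $L^2(\alpha)$ with
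$$
RR^Tu_j=\rho_j^2u_j,\qquad 1=\rho_0>\rho_1\geq\dots\geq\rho_{n-1}\geq\rho_n:=0 .
$$
These are the $\rho_j$ of CGV, because the nonzero singular values of $R$ are the positive eigenvalues of their operator $\mathbb K_\varepsilon(u,v)=(Rv,R^Tu)$. For $0\leq\ell\leq n-1$, the space of the first $\ell$ modes of the Hessian is
$$
V_\ell:=\operatorname{span}(u_1,\dots,u_\ell).
$$
The constant mode is left out, since it would make the Newton system singular.

## 4. Algorithm and convergence

Fix a subspace $V\subset L^2(\alpha)$ with $\mathbf 1\notin V$. The NR increment at $h$ is the vector $d(h)\in V$ such that
$$
\langle A_h\,d(h),v\rangle_\alpha=\langle\nabla Q(h),v\rangle_\alpha\qquad\text{for all }v\in V. \tag{4.1}
$$
By (3.3) it exists and is unique. It is smooth in $h$, is unchanged when a constant is added to $h$, and vanishes at $f^*$.

> **Algorithm 4.1 (SK–NR, from CGV).** Start from any $f_0$. For $k=1,2,\dots$:
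>
> 1. Set $g_k:=f_{k-1}^c$ and $h_k:=g_k^c=Sf_{k-1}$.
> 2. Set $\pi_k:=e^{h_k\oplus g_k-\mathcal C}\,\alpha\otimes\beta$.
> 3. If $Q(h_k+d(h_k))>Q(h_k)$, set $f_k:=h_k+d(h_k)$. Otherwise set $f_k:=h_k$.

CGV start from $f_0=0$ and stop once the marginals of $\pi_k$ are within a given tolerance of $\alpha$ and $\beta$. We study the infinite sequence, whose convergence implies that this test is eventually met.

**Convergence.** The following is the main theorem of CGV. As in their paper, the pair of potentials is understood modulo $\mathbb R(\mathbf 1,-\mathbf 1)$. Section A.4 shows that the statement also holds without this identification.

**Theorem 4.2.** *For every $V$ as above and every $f_0$, the sequence $(f_k,g_k,\pi_k)$ converges to $(f^*,g^*,\pi^*)$. If $V=V_\ell$, there is a constant $C$ such that, for all $k\geq0$,*
$$
\|f_{k+1}-f^*\|\leq\rho_{\ell+1}^2\|f_k-f^*\|+C\|f_k-f^*\|^2 .
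$$

*Proof.* The proof is in Section A.3, and runs as follows. The gains of the SK sweeps tend to zero, so every cluster point is a fixed point of $S$. Near $f^*$, the sweep multiplies the error by $RR^T$ to first order, and the NR step then deletes its component in $V_\ell$. ∎

**Gain of each step.** The proof uses two ascent inequalities, both obtained by inserting $\log x\leq x-1$ in (3.1). Let $\varphi(t):=e^t-1-t$, which is positive except at $t=0$.

**Lemma 4.3.**

*(a) For every $f$,*
$$
Q(Sf)-Q(f)\geq\langle Sf-f,\alpha\rangle=\langle\varphi(f-Sf),\alpha\rangle .
$$

*(b) If $d(h)\neq0$ and $\operatorname{osc}d(h)\leq1$, then $Q(h+d(h))>Q(h)$.*

*Proof.* See Section A.2. ∎

In the original units, the condition in (b) reads $\operatorname{osc}d(h)\leq\varepsilon$.

## 5. Conclusion

Both halves of the convergence theorem for SK–NR follow from the increment formula (3.1), using only finite-dimensional calculus and linear algebra. The argument works at fixed $\varepsilon$. It does not address the stability of the spaces $V_\ell$ as $\varepsilon\to0$, which CGV conjecture and which motivates their warm-start strategy.

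## Appendix A. Supplementary Material

### A.1. Proof of Lemma 3.1

**Step 1: The formulas.** Given $Y=y$, the law of $X$ is $e^{f(x)+f^c(y)-\mathcal C(x,y)}\alpha(x)$. Therefore
$$
\mathbb E_f\big[e^{u(X)}\mid Y=y\big]=e^{f^c(y)-(f+u)^c(y)} .
$$
Taking logarithms and integrating against $\beta$ gives (3.1). Replacing $u$ by $tu$ and expanding at $t=0$, we get
$$
Q(f+tu)-Q(f)=t\big(\langle u,\alpha\rangle-\mathbb E_fu(X)\big)-\frac{t^2}{2}\,\mathbb E_f\operatorname{Var}_f\big(u(X)\mid Y\big)+O(t^3).
$$
Since $X$ has law $e^{f-Sf}\alpha$, this gives (3.2) and (3.3). The conditional laws have full support, so the variance vanishes only for constant $u$.

**Step 2: The maximizer.** Let $p:=\min_{x,y}\mathbb P_0(X=x\mid Y=y)>0$. For $u\in L_0$, formula (3.1) at $f=0$ gives
$$
Q(u)\leq Q(0)-\log p-\max u .
$$
As $u$ has mean zero and $\alpha$ has full support, an upper bound on $\max u$ bounds $u$. So the superlevel sets of $Q$ in $L_0$ are compact, and a maximizer exists. By (3.3), $Q$ is strictly concave on $L_0$, so it has no other critical point. ∎

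### A.2. Proof of Lemma 4.3

**(a)** Take $u=Sf-f$. Since $X$ has law $e^{-u}\alpha$, we have $\mathbb E_fe^{u(X)}=1$. Then (3.1) and $\log x\leq x-1$ give
$$
Q(Sf)-Q(f)\geq\langle u,\alpha\rangle-\big(\mathbb E_fe^{u(X)}-1\big)=\langle u,\alpha\rangle .
$$
This equals $\langle\varphi(-u),\alpha\rangle$ because $\langle e^{-u},\alpha\rangle=1$.

**(b)** Write $d=d(h)$ and $Z:=d(X)-\mathbb E_h[d(X)\mid Y]$, so that $\mathbb E_hZ=0$ and $|Z|\leq1$. By (3.2) and (3.3), equation (4.1) with $v=d$ reads
$$
\langle d,\alpha\rangle-\mathbb E_hd(X)=\mathbb E_hZ^2 .
$$
This number is positive, as a nonzero element of $V$ is not constant. The exponential series gives $\varphi(t)\leq(e-2)t^2$ for $|t|\leq1$, the bound familiar from Bernstein-type inequalities. Hence (3.1) and $\log x\leq x-1$ give
$$
Q(h+d)-Q(h)=\mathbb E_hZ^2-\mathbb E_h\log\mathbb E_h\big[e^Z\mid Y\big]\geq\mathbb E_h\big[Z^2-\varphi(Z)\big]\geq(3-e)\,\mathbb E_hZ^2>0 .\qquad∎
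$$

### A.3. Proof of Theorem 4.2

Throughout, potentials on $\mathcal X$ are taken modulo constants.

**Step 1: Global convergence.** By the acceptance rule and Lemma 4.3(a),
$$
Q(f_{k+1})-Q(f_k)\geq Q(Sf_k)-Q(f_k)\geq\langle\varphi(f_k-Sf_k),\alpha\rangle\geq0 .
$$
So $(f_k)$ stays in a compact superlevel set, and the left side tends to $0$. By continuity, every cluster point $f$ satisfies $\varphi(f-Sf)=0$, that is, $\nabla Q(f)=0$ by (3.2). Hence $f_k\to f^*$.

The function $Sf\oplus f^c$ depends continuously on $f$ modulo constants. Thus $h_k\oplus g_k\to f^*\oplus g^*$ and $\pi_k\to\pi^*$. Since $d(h_k)\to0$, we also have $f_k\oplus g_k\to f^*\oplus g^*$, which is convergence of $(f_k,g_k)$ modulo $\mathbb R(\mathbf 1,-\mathbf 1)$.

**Step 2: Both updates to first order.** Suppose $V\subset L_0$, as is the case for $V_\ell$, and let $P$ be the orthogonal projector onto $V$. Equations (3.2) and (4.1) say that
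$$
Sf=f-\log\big(1-\nabla Q(f)\big),\qquad d(h)=(PA_h|_V)^{-1}P\,\nabla Q(h).
$$
Insert in both the Taylor expansion $\nabla Q(f^*+w)=-Aw+O(\|w\|^2)$, for $w\in L_0$. With $\Pi:=(PA|_V)^{-1}PA$, and using (3.4), we obtain
$$
S(f^*+w)=f^*+RR^Tw+O(\|w\|^2),\qquad d(f^*+w)=-\Pi w+O(\|w\|^2).
$$
Put $w_k:=f_k-f^*\in L_0$. For some $\delta>0$, the condition $\|w_k\|\leq\delta$ forces $\operatorname{osc}d(Sf_k)\leq1$. By Lemma 4.3(b), the increment is then accepted or zero. In both cases $f_{k+1}=Sf_k+d(Sf_k)$, so
$$
w_{k+1}=(\mathrm{Id}-\Pi)RR^Tw_k+O(\|w_k\|^2)\qquad\text{whenever }\|w_k\|\leq\delta. \tag{A.1}
$$

**Step 3: Conclusion.** Let $V=V_\ell$. The map $\Pi$ fixes $u_1,\dots,u_\ell$. It kills $u_j$ for $j>\ell$, because $PAu_j=(1-\rho_j^2)Pu_j=0$. So $(\mathrm{Id}-\Pi)RR^T$ is diagonal in the basis $u_1,\dots,u_{n-1}$ of $L_0$, with norm $\rho_{\ell+1}^2$. By (A.1), the error estimate holds whenever $\|w_k\|\leq\delta$. It holds for all other $k$ once $C\geq\delta^{-2}\sup_j\|w_j\|$, which is finite by Step 1. ∎

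### A.4. Complements

The proof of Theorem 4.2 does not use the following three observations.

**Inexact modes.** Let $V$ be arbitrary. Centering its elements changes $d(h)$ only by a constant, so we may assume $V\subset L_0$, and (A.1) applies. Equip $L_0$ with the norm $\|w\|_A^2:=\langle Aw,w\rangle_\alpha$. For this norm the $u_j$ remain orthogonal, and $\Pi$ is the orthogonal projector onto $V$, since $PA(w-\Pi w)=0$.

Let $s\in[0,1]$ be the $A$-norm of the restriction of $\mathrm{Id}-\Pi$ to $V_\ell$. Writing $\rho_j^2=\min(\rho_j^2,\rho_{\ell+1}^2)+(\rho_j^2-\rho_{\ell+1}^2)_+$ splits $RR^T$ into two operators, the second with range in $V_\ell$. Hence
$$
\|(\mathrm{Id}-\Pi)RR^T\|_A\leq\rho_{\ell+1}^2+s\,(\rho_1^2-\rho_{\ell+1}^2)\leq\rho_1^2<1 .
$$
This is a counterpart, in the $A$-norm, of the perturbation bound that closes the appendix of CGV. It shows that $w_k\to0$ geometrically for every $V$.

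**Additive constants.** Now regard the iterates as actual functions, with no normalization. The maps $f\mapsto Sf-f$ and $f\mapsto d(Sf)$ are smooth, invariant under adding constants, and zero at $f^*$. So $\|f_{k+1}-f_k\|_\alpha=O(\|w_k\|)$, which is summable. Thus $f_k$ converges in $L^2(\alpha)$ to one particular maximizer, which we take as $f^*$, and $g_k\to(f^*)^c$.

If $V=V_\ell$, the NR increments have mean zero, and Lemma 4.3(a) gives
$$
0\leq\langle f_{j+1}-f_j,\alpha\rangle\leq Q(f_{j+1})-Q(f_j).
$$
Summing over $j>k$ yields $|\langle f_{k+1}-f^*,\alpha\rangle|\leq Q(f^*)-Q(f_k)=O(\|w_k\|^2)$. Since $\|w_k\|\leq\|f_k-f^*\|_\alpha$, estimate (1.1) also holds for the norm $\|\cdot\|_\alpha$, with a larger $C$.

**The dual Hessian.** The structure theorem of CGV, their Theorem 3.1, takes a few lines in the same notation. At $(f^*,g^*)$, the second differential of the dual objective $\langle f,\alpha\rangle+\langle g,\beta\rangle-\langle e^{f\oplus g-\mathcal C}-1,\alpha\otimes\beta\rangle$ in the direction $(u,v)$ is
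$$
-\mathbb E_{f^*}\big[(u(X)+v(Y))^2\big]=-\big\langle(\mathrm{Id}+\mathbb K_\varepsilon)(u,v),(u,v)\big\rangle_{L^2(\alpha)\oplus L^2(\beta)} .
$$
The expectation is nonnegative and vanishes exactly on $\mathbb R(\mathbf 1,-\mathbf 1)$. So $-1$ is the smallest eigenvalue of $\mathbb K_\varepsilon$, and it is simple. The involution $(u,v)\mapsto(-u,v)$ anticommutes with $\mathbb K_\varepsilon$, so it exchanges the eigenspaces of $\rho$ and $-\rho$. The spectrum is therefore symmetric and contained in $[-1,1]$, with both endpoints simple.
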